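\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Trading Public Samples for Private Ones:\\ Tight Bounds for Yatracos Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
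We ask how many private samples it takes to learn a distribution under pure $\eps$-differential privacy when $m$ public samples are also available. We determine the answer up to absolute constants, in the worst case over classes whose Yatracos class has VC dimension $d$. For error $\alpha$ and constant failure probability, no number of private samples is enough if $m\le cd/\alpha$, and none are needed if $m\ge Cd/\alpha^2$. For $Cd/\alpha\le m\le cd/\alpha^2$, the answer is
\[
\Theta\left(\frac{d}{\alpha^2}+\frac{d}{\alpha\eps}\log\frac{d}{m\alpha^2}\right).
\]

Mixtures of Gaussians on the real line attain the lower bound along the whole curve. The matching learner improves on the $\tilde O(d^2d^*/(\eps\alpha^3))$ bound of Ben-David, Bie, Canonne, Kamath, and Singhal, in which the dual VC dimension $d^*$ can be exponential in $d$. We also show that all these classes have sample compression schemes of size nearly linear in $d$, and that mixtures of $k\ge2$ Gaussians in $\R^s$ require $\Omega(ks/\alpha)$ public samples.
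\end{abstract}

\section{Introduction}

Pure differential privacy (DP)~\cite{dmns06} is a demanding constraint for density estimation. A class can be learned under it only if it has finite covers in total variation distance~\cite{bksw19}, which rules out even the Gaussians on the line. A few public samples remove this obstacle for Gaussians~\cite{bks22}. Ben-David, Bie, Canonne, Kamath, and Singhal~\cite{source} explained the phenomenon in general by relating it to sample compression.

Without privacy, the standard general-purpose guarantee is that of the minimum distance estimator~\cite{yat85,dl01}. Suppose the sets $\{x:q(x)>q'(x)\}$, for $q,q'\in\cQ$, form a class of VC dimension $d$. We call $d$ the \emph{Yatracos dimension} of $\cQ$. Then $O(d/\alpha^2)$ samples suffice to learn $\cQ$ to error $\alpha$. This covers exponential families, piecewise polynomials, and univariate Gaussian mixtures. The public-private counterpart in~\cite[Theorem~7.3]{source} uses
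\begin{equation}\label{eq:old}
m=O\left(\frac{d\log(1/\alpha)}{\alpha}\right)\text{ public samples}\qquad\text{and}\qquad n=\tilde O\left(\frac{d^2d^*}{\eps\alpha^3}\right)\text{ private samples},
\end{equation}
where $d^*$ is the dual VC dimension. It comes with no lower bound, and its authors list the dependence on $d^*$ among the limitations of their work. It also says nothing about what further public samples would buy. This leads to the following question.
\begin{quote}\itshape
For each amount of public data, how much private data does a class of Yatracos dimension $d$ require?
\end{quote}

\subsection{Our contributions}

In this summary the failure probability is constant. The formal statements are tight in that parameter too. Our first result is a lower bound for a familiar class.

\begin{theorem}[Lower bound (Informal; see Theorem~\ref{thm:lb})]
Let $k\ge2$ and $1\le m\le ck/\alpha^2$. Learning mixtures of $k$ univariate Gaussians with $m$ public samples requires
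\[
n=\Omega\left(\frac{k}{\alpha^2}+\frac{k}{\alpha\eps}\log\frac{k}{m\alpha^2}\right)
\]
private samples.
\end{theorem}

These mixtures have Yatracos dimension $O(k)$. Our second result says that no class of that dimension is harder, for any value of $m$ above the threshold.

\begin{theorem}[Matching learner (Informal; see Theorems~\ref{thm:main} and~\ref{thm:ub})]
Every class of Yatracos dimension $d$ can be learned with any $m\ge Cd/\alpha$ public samples and
\[
n=O\left(\frac{d}{\alpha^2}+\frac{d}{\alpha\eps}\log\left(2+\frac{d}{m\alpha^2}\right)\right)
\]
private samples.
\end{theorem}

Thus the factor $dd^*$, a power of $1/\alpha$, and the logarithm in $m$ can all be removed from~\eqref{eq:old} at once. The saving can be exponential. For example, take the distributions $q_\theta(x)\propto\exp(\sum_i3^i\theta_ix_i)$ with $x,\theta\in\{\pm1\}^N$. Their Yatracos sets are $\{x_i=1\}$ and $\{x_i=-1\}$, so $d\le\log_2(2N)$ while $d^*\ge N$.

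On the other hand, a logarithm in the cost of privacy is unavoidable, and public data reduces it slowly. Raising $m$ from $Cd/\alpha$ to $d/\alpha^{1.99}$ saves only a constant factor in $n$. The logarithm disappears only when $m$ is within a constant factor of what it takes to learn from public data alone.

Finally, the threshold $d/\alpha$ cannot be lowered. We prove this in a form that also applies in high dimension.

\begin{theorem}[Public samples for mixtures (Informal; see Theorem~\ref{thm:threshold})]
For $k\ge2$ and $\alpha\le1/8$, every public-private learner for mixtures of $k$ Gaussians in $\R^s$ uses $\Omega(ks/\alpha)$ public samples.
\end{theorem}

This matches the $\tilde O(ks/\alpha)$ bound of~\cite[Corollary~4.4]{source} up to logarithmic factors.

\subsection{Technical overview}

\paragraph{Lower bound.} We add to a standard Gaussian about $k$ narrow components of weight about $\alpha/k$, each in one of $N$ possible cells. A component contributes about $m\alpha/k$ public points, while the background count in a cell fluctuates by about $\sqrt{m/(kN)}$. So the components stay hidden from the public sample as long as $N\lesssim k/(m\alpha^2)$. Finding them privately then costs $k\log N/(\alpha\eps)$ samples.

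\paragraph{Removing the dual dimension.} Suppose we know some $q\in\cQ$ within distance $r$ of the target $p$. To halve the error, we only need $p-q$ to constant \emph{relative} accuracy on the Yatracos sets. For this, $O(d)$ draws from each of $(p-q)_+$ and $(q-p)_+$ suffice. By rejection sampling, the former are a subset of $O(d/r)$ public points. The latter can be specified without data, since $q$ is known. This leaves $(2/r)^{O(d)}$ candidates, and we select one privately.

\paragraph{Obtaining the right logarithm.} If $p$ is known to lie between two functions at $L_1$ distance $w$, up to a small amount of mass, the number of candidates drops to $(2+w/r)^{O(d)}$. We find such a bracket from public data by alternating two steps: a short list yields a narrow bracket, and a narrow bracket yields a short list. Each alternation loses a constant factor in accuracy, so we start from a list that is much more accurate than $\alpha$. The sample costs then form a geometric series.

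\subsection{Related work}

The closest work is~\cite{source}, and~\eqref{eq:old} is the best earlier bound for our problem that we know of. We follow the numbering of its arXiv version. The proof of~\eqref{eq:old} privately estimates the mass of every Yatracos set, using the method of Bassily et al.~\cite{bcmnuw20}. For arbitrary data distributions, that task can require a polynomial dependence on $d^*$ when $m=o(1/\alpha^2)$~\cite[Theorem~13]{bcmnuw20}. Our learner avoids solving it.

Public-private algorithms were defined in~\cite{bns16}. Alon, Bassily, and Moran~\cite{abm19} proved an $\Omega(1/\alpha)$ public sample lower bound for classification by giving a hard instance weight about $\alpha$. Theorem~\ref{thm:threshold} combines that device with the idea behind~\cite[Theorem~6.1]{source}, that too few points do not determine a hyperplane. For mean estimation and linear regression, known lower bounds show that combining public and private data gives essentially no advantage~\cite{bcmnuw20,stu25}. Here the public sample makes the private cost finite, and then lowers it gradually.

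Under approximate DP the situation is different. Afzali et al.~\cite{aab26} recently showed that every learnable class is $(\eps,\delta)$-DP learnable without public data, and Ashtiani, Majid, and Narayanan~\cite{amn24} give sample-efficient learners for Gaussian mixtures. These learners do not satisfy pure DP.

Several of our tools are adaptations. Theorem~\ref{thm:lb} adds a change of measure for the public sample to the coupling form of the packing argument~\cite{ht10,asz21}. Lemma~\ref{lem:sparse} is a version of Maurey's empirical method~\cite{pis81}. Distribution compression is due to Ashtiani et al.~\cite{abhlmp20}. Local entropy and robust tests go back to Le Cam~\cite{lecam73} and Birg\'e~\cite{birge83}. Our relative-error selection step is in that tradition, and is related in spirit to the minimum distance estimators for Hellinger distance of Compton and Li~\cite{cl26}. In private estimation, locally small covers appear in~\cite{bksw19}, and iteratively shrinking confidence regions in~\cite{bdku20}.

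\subsection{Limitations}

\paragraph{Setting.} As in~\eqref{eq:old}, both samples come from the same member of $\cQ$. The trade-off is exact for univariate Gaussian mixtures and in the worst case over classes, but particular classes can be much easier. We do not resolve the constant-factor windows around the two thresholds.

\paragraph{Running time.} Our learner searches through exponentially many candidates. The results concern sample complexity only.

\section{Preliminaries}

\subsection{Notation}

The domain $\cX$ is a separable metric space. A \emph{class} $\cQ$ is a set of at least two distributions with densities relative to a common $\sigma$-finite Borel measure. We identify an integrable function $f$ with the signed measure $f(A)=\int_Af$. We write $f_+=\max\{f,0\}$, $f_-=(-f)_+$, and $\delta_x$ for the point mass at $x$. Thus $\tv(p,q)=\|(p-q)_+\|_1=\frac12\|p-q\|_1$. Let $\dist(p,L)=\inf_{q\in L}\tv(p,q)$ and $\chi^2(p\|q)=\int p^2/q-1$.

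Logarithms are natural, $\log_+x=\max\{\log x,0\}$, and $O,\Omega,\Theta$ hide absolute constants only. We use Bernstein's inequality in the following form: a binomial variable $Y$ satisfies
\[
\Pr\{|Y-\E Y|>u\}\le2\exp\left(-\frac{u^2}{2\E Y+2u/3}\right).
\]

\subsection{Privacy}

An algorithm is \emph{$\eps$-DP} if replacing one input record changes the probability of every output event by a factor of at most $e^\eps$. Replacing $j$ records then changes it by a factor of at most $e^{j\eps}$ (\emph{group privacy}).

\begin{fact}[Exponential mechanism~\cite{mt07}]\label{fact:em}
Let each element of a finite set $R$ have a loss that changes by at most $1/n$ when one record is replaced. There is an $\eps$-DP algorithm that, for every $t>0$, with probability at least $1-e^{-t}$ returns an element whose loss is within $2(\log|R|+t)/(\eps n)$ of the minimum.
\end{fact}

\subsection{Public-private learning}

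\begin{definition}[Public-private learner~\cite{source}]
An \emph{$(\alpha,\beta,\eps)$-learner} for $\cQ$ takes $m$ public and $n$ private points, and is $\eps$-DP in the private points for every value of the public ones. If all points are i.i.d.\ from some $p\in\cQ$, its output $\hat q$ must satisfy $\tv(p,\hat q)\le\alpha$ with probability at least $1-\beta$.

We write $n_\cQ(m,\alpha,\beta,\eps)$ for the least $n$ for which such a learner exists, and $\infty$ if there is none.
\end{definition}

An \emph{$(\alpha,\beta,\ell)$-list learner} maps a sample from $p\in\cQ$ to a set $L$ of at most $\ell$ distributions, with $\dist(p,L)\le\alpha$ with probability at least $1-\beta$. In a \emph{realizable compression scheme}~\cite{abhlmp20}, an encoder who knows $p$ sends some points of the sample and some extra bits. A fixed decoder must turn this message into a distribution within $\alpha$ of $p$, with probability at least $1-\beta$.

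\subsection{Yatracos classes}

Let $\cQ$ have Yatracos dimension at most $d$, where $d\ge1$. Since $L_1$ is separable, we can fix an enumerated countable dense subset $\cQ_0\subseteq\cQ$. Let $\cH$ consist of the sets $\{q>q'\}$ for distinct $q,q'\in\cQ_0$. For a signed measure $\sigma$, put $\|\sigma\|_\cH=\sup_{h\in\cH}|\sigma(h)|$. Then
\begin{equation}\label{eq:scheffe}
\tv(q,q')=\|q-q'\|_\cH\qquad\text{for all }q,q'\in\cQ.
\end{equation}
This holds on $\cQ_0$ by definition and extends to $\cQ$ by continuity. The covers used by our algorithms are fixed in advance, and only countably many of them can arise, so all our procedures are measurable.

\begin{fact}[VC inequality; see {\cite[Chapters~2--4]{dl01}}]\label{fact:vc}
There is an absolute constant $C_0$ such that, for i.i.d.\ $X_1,\dots,X_N$ from any distribution $p$ and any $t\ge d$, with probability at least $1-e^{-t}$,
\[
\Big\|\sum_{i=1}^N\delta_{X_i}-Np\Big\|_\cH\le C_0\sqrt{Nt}.
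\]
\end{fact}

\section{The trade-off between public and private samples}

Let $\cG_k$ be the class of mixtures of $k$ univariate Gaussians. The following is our main result.

\begin{theorem}[Exact trade-off]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $\alpha\in(0,\frac18]$, $\beta\in(0,\frac1{10}]$, and $\eps>0$. Let $n^*$ be either
\begin{enumerate}
\item $n_{\cG_d}(m,\alpha,\beta,\eps)$, where $d\ge2$; or
\item the supremum of $n_\cQ(m,\alpha,\beta,\eps)$ over classes of Yatracos dimension at most $d$, where $d\ge7$.
\end{enumerate}
Then, with $D=d+\log(1/\beta)$,
\[
n^*=\begin{cases}
\infty&\text{if }m\le cD/\alpha,\\[4pt]
\Theta\left(\dfrac{D}{\alpha^2}+\dfrac{D+d\log_+\frac{d}{m\alpha^2}}{\alpha\eps}\right)&\text{if }CD/\alpha\le m\le cD/\alpha^2,\\[10pt]
0&\text{if }m\ge CD/\alpha^2.
\end{cases}
\]
\end{theorem}

The two versions are linked by a known bound on sign changes.

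\begin{fact}[\cite{kmv10}]\label{fact:kmv}
A nonzero linear combination of $j$ univariate Gaussian densities with pairwise distinct variances has at most $2(j-1)$ zeros.
\end{fact}

We now deduce Theorem~\ref{thm:main} from the results of Sections~\ref{sec:lb} and~\ref{sec:ub}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, $\cG_k$ has Yatracos dimension at most $4k-1$. Otherwise some set $\{q>q'\}$ contains exactly every second one of $4k$ ordered points. As $q'>0$, the function $q-(1+\zeta)q'$ strictly alternates in sign on these points for small $\zeta>0$. It still does after a small perturbation that makes its $2k$ variances distinct. This gives $4k-1$ zeros, contradicting Fact~\ref{fact:kmv}.

Multiplying $d$ by a constant changes every expression in the theorem by at most a constant factor. So it is enough to prove the lower bounds in case~1 and the upper bounds in case~2. The lower bounds are Theorems~\ref{thm:lb} and~\ref{thm:threshold}. The last line is the usual guarantee of the minimum distance estimator, which follows from Fact~\ref{fact:vc} and~\eqref{eq:scheffe}.

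For the middle upper bound, apply Theorem~\ref{thm:ub} with $\kappa=\max\{2,CD/(m\alpha^2)\}\le1/\alpha$. For large $C$, the learner uses at most $m$ public samples. Its private sample size is as claimed, because
\[
d\log\kappa\le d\log(2C)+d\log\frac Dd+d\log_+\frac{d}{m\alpha^2}=O(D)+d\log_+\frac{d}{m\alpha^2}.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lb}

Throughout this section, $k\ge2$, $K=k-1$, $\alpha\le\frac18$, and $\beta\le\frac1{10}$. Learners may output arbitrary distributions.

\subsection{Private samples}

\begin{theorem}\label{thm:lb}
Let $D=k+\log(1/\beta)$. There is an absolute constant $c>0$ such that every $(\alpha,\beta,\eps)$-learner for $\cG_k$ with $1\le m\le cD/\alpha^2$ has
\[
n=\Omega\left(\frac{D}{\alpha^2}+\frac{D+k\log_+\frac{k}{m\alpha^2}}{\alpha\eps}\right).
\]
\end{theorem}

We compare the learner's behaviour on $p$ with its behaviour on a reference distribution. Total variation controls the cost of switching the private data, and $\chi^2$ controls the cost of switching the public data. Write $\Pr_p$ for probabilities when both samples come from $p$.

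\begin{lemma}[Change of measure]\label{lem:com}
Suppose $\tv(p,\varphi)\le\gamma$ and $\chi^2(p\|\varphi)\le\chi$. If an output event $E$ has $\Pr_p(E)\ge\frac9{10}$, then
\[
\Pr\nolimits_\varphi(E)\ge\tfrac12\exp(-20\gamma\eps n-\chi m).
\]
\end{lemma}
\begin{proof}
Let $P'$ be the probability of $E$ with public data from $p$ and private data from $\varphi$. Couple private samples from $p$ and $\varphi$ so that each position differs with probability at most $\gamma$. By Markov's inequality, more than $10\gamma n$ positions differ with probability at most $\frac1{10}$. Group privacy therefore gives $P'\ge\frac8{10}e^{-10\gamma\eps n}$. By Cauchy--Schwarz applied to the likelihood ratio of the public sample, $(P')^2\le(1+\chi)^m\Pr_\varphi(E)$. Combining the two inequalities proves the lemma.
\end{proof}

\begin{proposition}\label{prop:packing}
Every $(\alpha,\beta,\eps)$-learner for $\cG_k$ satisfies
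\begin{align}
160\,\alpha\eps n+1536\,N\alpha^2m&\ge\frac K2\log\frac N{16}\qquad\text{for all integers }N\ge1,\label{eq:lbN}\\
60\,\alpha\eps n+72\,\alpha^2m&\ge\frac12\log\frac1\beta.\label{eq:lbbeta}
\end{align}
\end{proposition}
\begin{proof}
Let $\varphi=\cN(0,1)$ and $Z\sim\varphi$.

\paragraph{The hard family.} Split $[0,1)$ into $KN$ intervals (\emph{cells}) of length $\Delta=1/(KN)$, indexed by $(i,j)\in[K]\times[N]$. Let $\varphi_{ij}$ be the Gaussian centred at the midpoint of cell $(i,j)$, with standard deviation $\Delta/4$. It gives its own cell mass at least $\frac34$. Put $\gamma=8\alpha$, and for $\theta\in[N]^K$ define
\[
g_\theta=\frac1K\sum_{i=1}^K\varphi_{i\theta_i},\qquad p_\theta=(1-\gamma)\varphi+\gamma g_\theta\in\cG_k.
\]

\paragraph{Separation.} Suppose $\theta$ and $\theta'$ differ exactly on $I\subseteq[K]$. Let $A$ be the union of the cells $(i,\theta_i)$ for $i\in I$. Then
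\[
p_\theta(A)-p_{\theta'}(A)\ge\frac{\gamma|I|}K\left(\frac34-\frac14\right)=\frac{4\alpha|I|}K.
\]
So if one distribution is within $\alpha$ of both, $\theta$ and $\theta'$ agree in at least $K/2$ coordinates. Hence any fixed output is within $\alpha$ of $p_\theta$ for at most a $2^KN^{-K/2}$ fraction of all $\theta$.

\paragraph{Distance to the reference.} Clearly $\tv(p_\theta,\varphi)\le\gamma$. The values of a unimodal density on a grid of spacing $\Delta$ sum to at most its maximum plus $1/\Delta$. Therefore
\[
g_\theta\le\frac1K\left(\frac4{\sqrt{2\pi}\,\Delta}+\frac1\Delta\right)\le3N.
\]
Each $\varphi_{ij}$ has mean $\mu\in[0,1]$ and standard deviation $\sigma\le\frac14$, so
\[
\int\frac{\varphi_{ij}}\varphi=\sqrt{2\pi}\,\E e^{(\mu+\sigma Z)^2/2}\le\sqrt{2\pi}\,e\,\E e^{Z^2/16}=\sqrt{2\pi}\,e\sqrt{8/7}\le8.
\]
It follows that $\chi^2(p_\theta\|\varphi)=\gamma^2\chi^2(g_\theta\|\varphi)\le24N\gamma^2=1536N\alpha^2$.

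\paragraph{Averaging.} Apply Lemma~\ref{lem:com} to the event that the output is within $\alpha$ of $p_\theta$, and average over $\theta$. This gives
\[
\tfrac12\exp(-160\alpha\eps n-1536N\alpha^2m)\le2^KN^{-K/2}.
\]
Since $2^{K+1}\le16^{K/2}$, we obtain~\eqref{eq:lbN}.

\paragraph{The failure probability.} Take $p=\cN(6\alpha,1)$. Then $\tv(p,\varphi)=\Pr\{|Z|\le3\alpha\}$ lies in $(2\alpha,3\alpha)$, and $\chi^2(p\|\varphi)=e^{36\alpha^2}-1\le72\alpha^2$. An output within $\alpha$ of $p$ is a failure for $\varphi$. So Lemma~\ref{lem:com} gives $2\beta\ge\exp(-60\alpha\eps n-72\alpha^2m)$. As $2\beta\le\sqrt\beta$, this implies~\eqref{eq:lbbeta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Add~\eqref{eq:lbN} with $N=128$ to~\eqref{eq:lbbeta}. This gives an absolute constant $c>0$ with
\begin{equation}\label{eq:basic}
\alpha\eps n+\alpha^2m\ge2cD.
\end{equation}
If $m\le cD/\alpha^2$, then $\alpha\eps n\ge cD$. The same algorithm is also a learner with $m+n$ public samples and no private ones. For that learner, \eqref{eq:basic} reads $\alpha^2(m+n)\ge2cD$, so $n\ge cD/\alpha^2$.

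Finally, suppose $x=k/(m\alpha^2)>1$. Taking $N=\lceil x\rceil\le2x$ in~\eqref{eq:lbN} yields $k\log x=O(\alpha\eps n+k)$. Since $\alpha\eps n\ge ck$, this is $O(\alpha\eps n)$.
\end{proof}

\subsection{Public samples}

\begin{theorem}\label{thm:threshold}
Let $s\ge1$. Whatever its number $n$ of private samples, every $(\alpha,\beta,\eps)$-learner for mixtures of $k$ Gaussians in $\R^s$ has
\[
m\ge\max\left\{\frac{(k-1)s}{18\alpha},\ \frac{\log(1/\beta)}{8\alpha}\right\}.
\]
\end{theorem}
\begin{proof}
For $z\in\R^s$, let $G_z$ be the law of $(U,\langle z,(1,U)\rangle+Z)$, where $U\sim\cN(0,I_{s-1})$ and $Z\sim\cN(0,1)$ are independent. This is a nondegenerate Gaussian. Draw $\theta_1,\dots,\theta_K$ independently from $\cN(0,R^2I_s)$, put $\gamma=4\alpha$, and let
\[
p_\theta=(1-\gamma)G_0+\frac\gamma K\sum_{i=1}^KG_{\theta_i}.
\]
Generate each public point from a component label in $\{0,\dots,K\}$ and its own $U$ and $Z$, all independent of $\theta$. Let $E$ be the event that at most $Ks/4$ labels are nonzero. We will show that $\Pr(E)\le\beta$.

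\paragraph{A set that the learner must find.} Call $i\in[K]$ \emph{light} if fewer than $s$ public points have label $i$. For light $i$, use the labels and the $U$'s to choose a unit vector $v_i$ orthogonal to $(1,U)$ for each of those points. Define
\[
S_i=\left\{(u,y):|\langle v_i,(1,u)\rangle|\ge\tfrac1{100}\ \text{ and }\ |y-\langle\theta_i,(1,u)\rangle|\le2\right\},\qquad S=\bigcup_{i\text{ light}}S_i.
\]
For a fresh $U$, the variable $\langle v_i,(1,U)\rangle$ has law $\cN(\mu,1-\mu^2)$ for some $\mu$. It lies in $(-\frac1{100},\frac1{100})$ with probability at most $0.08$. To see this, bound the density if the standard deviation is at least $\frac1{10}$, and otherwise use $|\mu|>0.99$ and Chebyshev's inequality. Also $\Pr\{|Z|>2\}<0.05$. Hence $G_{\theta_i}(S_i)\ge\frac34$.

On $E$, at least $3K/4$ components are light, so $p_\theta(S)\ge\frac9{16}\gamma\ge2\alpha$. The learner's output $\hat q$ therefore satisfies
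\[
\Pr\{\hat q(S)\ge\alpha\}\ge\Pr(E)-\beta.
\]

\paragraph{The learner cannot find it.} Let $\hat q_0$ be the output on the same public sample and a fixed private dataset. Condition on the labels and the $U$'s, and let $i$ be light. The public sample depends on $\theta_i$ only through its projection onto $v_i^\perp$. So $\xi=\langle\theta_i,v_i\rangle\sim\cN(0,R^2)$ is independent of the pair formed by this projection and $\hat q_0$.

Given the projection, a fixed point lies in $S_i$ only if $\xi$ falls in an interval of length at most $400$. This has probability at most $160/R$. By Fubini's theorem, $\E\,\hat q_0(S)\le160K/R$. Now apply group privacy conditionally on $\theta$ and the labelled public sample, followed by Markov's inequality:
\[
\Pr\{\hat q(S)\ge\alpha\}\le e^{\eps n}\Pr\{\hat q_0(S)\ge\alpha\}\le\frac{160Ke^{\eps n}}{\alpha R}.
\]
Letting $R\to\infty$ proves $\Pr(E)\le\beta$.

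On the other hand, Markov's inequality gives $\Pr(E)\ge1-16\alpha m/(Ks)$. Also $\Pr(E)\ge(1-\gamma)^m\ge e^{-8\alpha m}$. The two bounds on $m$ follow.
\end{proof}

\section{Finite Yatracos dimension implies small compression schemes}\label{sec:compress}

From now on, $\cQ$ is any class of Yatracos dimension at most $d$, and $D=d+\log(1/\beta)$. Note that $e^{-D}\le\beta/e$.

\begin{theorem}\label{thm:compress}
Let $\alpha\in(0,\frac12]$ and $t\ge d$. Then $\cQ$ has an $(\alpha,e^{-t},\ell)$-list learner that outputs subsets of $\cQ_0$, uses $O(t/\alpha)$ samples, and has $\log\ell=O(t\log^2(1/\alpha))$.

Moreover, $\cQ$ has a realizable compression scheme that uses $O(D/\alpha)$ samples and sends $O(d\log(1/\alpha))$ points and $O(d\log^2(1/\alpha))$ bits.
\end{theorem}

\subsection{Sparse approximation}

For an integrable $g\ge0$, let $\cF(g,r)=\{f:0\le f\le g,\ \|f\|_1\le r\}$. Fix $T=C_1d$, where $C_1$ is a sufficiently large absolute integer.

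\begin{lemma}\label{lem:sparse}
Let $w=\|g\|_1\ge r>0$ and $M=\lceil Tw/r\rceil$. Draw $Z_1,\dots,Z_M$ i.i.d.\ from $g/w$. Call the measure $\frac wM\sum_{i\in S}\delta_{Z_i}$ a \emph{sketch} if $S\subseteq[M]$ and $|S|\le3T$.
\begin{enumerate}
\item There are at most $(2w/r)^{3T}$ sketches.
\item For each $f\in\cF(g,r)$, with probability at least $1-e^{-d}$, some sketch $\sigma$ has $\|f-\sigma\|_\cH\le r/100$.
\item $\cF(g,r)$ has an $(r/50)$-cover in $\|\cdot\|_\cH$ of size at most $2(2w/r)^{3T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $T\le Mr/w\le2T$.

(1) With $x=r/w\le1$, the number of admissible sets $S$ is at most
\[
x^{-3T}(1+x)^M\le x^{-3T}e^{2T}\le(2/x)^{3T}.
\]

(2) We may assume $\|f\|_1>0$. Put each $i$ in $S$ independently with probability $f(Z_i)/g(Z_i)$. Then $|S|$ is binomial with mean $M\|f\|_1/w\le2T$. For large $C_1$, Bernstein's inequality shows that $|S|$ is within $T/200$ of its mean, and hence at most $3T$, except with probability $e^{-2d}$.

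Given such an $S$, the points $(Z_i)_{i\in S}$ are i.i.d.\ from $f/\|f\|_1$. By Fact~\ref{fact:vc}, except with probability $e^{-2d}$,
\[
\Big\|\sum_{i\in S}\delta_{Z_i}-\frac{|S|f}{\|f\|_1}\Big\|_\cH\le C_0\sqrt{6Td}\le\frac T{200}.
\]
So with probability at least $1-2e^{-2d}\ge1-e^{-d}$, we have $\|\sum_{i\in S}\delta_{Z_i}-\frac Mwf\|_\cH\le T/100$. Multiply by $w/M\le r/T$.

(3) Let $P\subseteq\cF(g,r)$ be finite, with pairwise distances greater than $r/50$. By (2) and averaging, some realization of the $Z_i$ gives at least half of the members of $P$ a sketch within $r/100$. No sketch serves two members, so $|P|\le2(2w/r)^{3T}$. A maximal such $P$ is the required cover.
\end{proof}

\subsection{Improving an estimate}

\begin{lemma}\label{lem:refine}
Let $q\in\cQ$, $r\in(0,1]$, and $t\ge d$. There is a deterministic map from $O(t/r)$ points to a nonempty set $R\subseteq\cQ_0$ of size at most $4t(2/r)^{6T}$, with the following properties.
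\begin{enumerate}
\item If the points are i.i.d.\ from $p\in\cQ$ and $\tv(p,q)\le r$, then $\dist(p,R)\le r/8$ with probability at least $1-e^{-t}$.
\item Given $q$ and $r$, each member of $R$ is specified by at most $3T$ of the points and $O(d\log(2/r))$ bits.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\lceil t/d\rceil$ batches of $M=\lceil T/r\rceil$ points each. From every batch, form all sketches with $w=1$. This requires no knowledge of $p$. Let $P$ be the cover of $\cF(q,r)$ from Lemma~\ref{lem:sparse}(3). For every sketch $\sigma$ and every $u\in P$, add to $R$ the first $q'\in\cQ_0$ with
\begin{equation}\label{eq:decode}
\|q'-(q+\sigma-u)\|_\cH\le r/16.
\end{equation}
If there is none, add the first element of $\cQ_0$. The size bound and (2) follow from Lemma~\ref{lem:sparse}.

For (1), observe that $(p-q)_+\in\cF(p,r)$ and $(q-p)_+\in\cF(q,r)$. The batches are independent, so with probability at least $1-e^{-t}$ one of them has a sketch $\sigma$ within $r/100$ of $(p-q)_+$. Some $u\in P$ is within $r/50$ of $(q-p)_+$. For this pair,
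\[
\|p-(q+\sigma-u)\|_\cH\le3r/100<r/16.
\]
As $\cQ_0$ is dense, some $q'$ satisfies~\eqref{eq:decode}. By~\eqref{eq:scheffe}, every such $q'$ has $\tv(p,q')\le r/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Let $J=\lceil\log_2(1/\alpha)\rceil$, and let $L_0$ consist of the first element of $\cQ_0$. For $j=0,\dots,J-1$, draw a fresh sample. Use it to apply Lemma~\ref{lem:refine} to every $q\in L_j$, with parameters $2^{-j}$ and $t+J-j$. Let $L_{j+1}$ be the union of the resulting sets.

By induction, $\dist(p,L_j)\le2^{-j}$ for all $j\le J$, except with probability $\sum_{i\ge1}e^{-t-i}\le e^{-t}$. The number of samples is $O(2^J\sum_{i\ge1}(t+i)2^{-i})=O(t/\alpha)$. Also,
\[
\log|L_J|\le J\log(4(t+J))+6TJ^2\log2=O(tJ^2).
\]
For compression, take $t=D$. A member of $L_J$ is specified by the $J$ descriptions from Lemma~\ref{lem:refine}(2) that lead to it.
\end{proof}

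\section{A matching learner}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Let $\alpha\in(0,\frac12]$, $\beta\in(0,1]$, $\eps>0$, and $\kappa\in[2,1/\alpha]$. Then $\cQ$ has an $(\alpha,\beta,\eps)$-learner that outputs a member of $\cQ$ and uses
\[
m=O\left(\frac{D}{\kappa\alpha^2}\right)\qquad\text{and}\qquad n=O\left(\frac D{\alpha^2}+\frac{D+d\log\kappa}{\alpha\eps}\right).
\]
\end{theorem}

We first describe the private part of the learner, which selects from sets of candidates at successively finer scales. We then show how public data keeps these sets small.

\subsection{Private selection, scale by scale}

Let $J=\lceil\log_2(1/\alpha)\rceil$, $r_j=2^{-j}$, and $t_j=D+J-j$. Note that $r_j>\alpha$ for $j<J$. Suppose that, for each $j<J$ and $q\in\cQ$, the public data determine a nonempty set $R_j(q)\subseteq\cQ$ with
\begin{equation}\label{eq:Lambda}
\log|R_j(q)|\le\Lambda+J-j.
\end{equation}
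The learner starts from a fixed $q_0\in\cQ_0$. In round $j$ it takes a fresh block of $n_j$ private points, with empirical distribution $\hat p_j$. It selects $q_{j+1}\in R_j(q_j)$ by the exponential mechanism, with loss $q\mapsto\|q-\hat p_j\|_\cH$. The output is $q_J$.

Let $F$ be the event that some $j<J$ has $\tv(p,q_j)\le r_j$ but $\dist(p,R_j(q_j))>r_j/8$.

\begin{lemma}\label{lem:descent}
This learner is $\eps$-DP in its private data. There are block sizes with total $O(\frac D{\alpha^2}+\frac{D+\Lambda}{\alpha\eps})$ such that, for every $p\in\cQ$,
\[
\Pr\{\tv(p,q_J)>\alpha\}\le\beta/2+\Pr(F).
\]
\end{lemma}
\begin{proof}
Fix the public data. Replacing a private record affects the transition probabilities of only one round, and by a factor of at most $e^\eps$. This proves privacy.

Take
\[
n_j=\left\lceil\frac{64C_0^2t_j}{r_j^2}+\frac{16(\Lambda+2t_j)}{\eps r_j}\right\rceil.
\]
The total is as claimed, since $\sum_{i\ge1}i2^{-i}$ converges. By Facts~\ref{fact:vc} and~\ref{fact:em}, two things hold in round $j$ except with probability $2e^{-t_j}$: we have $\|\hat p_j-p\|_\cH\le r_j/8$, and the selected loss is within $r_j/8$ of the minimum. These failure probabilities sum to at most $2e^{-D}/(e-1)\le\beta/2$.

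Suppose there is no such failure and $F$ does not occur. If $\tv(p,q_j)\le r_j$, then some candidate has loss at most $r_j/4$, so $q_{j+1}$ has loss at most $3r_j/8$. By~\eqref{eq:scheffe}, $\tv(p,q_{j+1})\le r_j/2$. Induction gives $\tv(p,q_J)\le r_J\le\alpha$.
\end{proof}

\subsection{Narrow brackets imply short lists}

\begin{definition}[Bracket]
For integrable functions $0\le a\le b$ and $\eta>0$, the set
\[
B=\{q\in\cQ:\|(a-q)_+\|_1+\|(q-b)_+\|_1\le\eta\}
\]
is a \emph{bracket} of \emph{width} $\|b-a\|_1$ and \emph{slack} $\eta$.
\end{definition}

The sum in this definition is the $L_1$ distance from $q$ to $\{f:a\le f\le b\}$. It is attained at the clipped function $\bar q=\min\{b,\max\{a,q\}\}$. Diameters below are in total variation distance.

\begin{lemma}\label{lem:halve}
Let $B$ be a nonempty bracket of width at most $w$ and slack $\eta$.
\begin{enumerate}
\item If $r\ge5\eta$, every subset of $B$ of diameter at most $r$ can be partitioned into at most $(2+w/\eta)^{8T}$ parts of diameter at most $r/2$.
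\item $B$ has a $4\eta$-cover $L\subseteq B$ with $\log|L|=O(d\log^2(2+w/\eta))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Fix a member $q^\circ$ of the subset and put $g=b-a+rq^\circ$, so that $r\le\|g\|_1\le w+r$. Clipping is monotone and $1$-Lipschitz at each point. Hence every $q$ in the subset satisfies
\[
(\bar q-\bar q^\circ)_\pm\le\min\{b-a,\ (q-q^\circ)_\pm\}.
\]
Both functions on the left therefore belong to $\cF(g,r)$. Assign to each of them an element within $r/50$ from the cover in Lemma~\ref{lem:sparse}(3). Partition the subset according to the resulting pair.

There are at most $4(2+2w/r)^{6T}\le(2+w/\eta)^{8T}$ parts. If $q$ and $q'$ are in the same part, then by~\eqref{eq:scheffe},
\[
\tv(q,q')\le2\eta+\|\bar q-\bar q'\|_\cH\le\frac{2r}5+\frac{4r}{50}\le\frac r2.
\]

(2) The diameter of $B$ is at most $w+\eta$. Let $i\ge0$ be the least integer with $4\eta2^i\ge w+\eta$, so that $i=O(\log(2+w/\eta))$. Apply (1) at the $i$ scales $4\eta2^i,\dots,8\eta$, and keep one member of each final part.
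\end{proof}

\subsection{Short lists imply narrow brackets}

\begin{lemma}\label{lem:bracket}
Let $L\subseteq\cQ$ be finite and nonempty, and let $\eta>0$, $\lambda\in(0,\frac12]$, and $t>0$. From
\[
m'=\left\lceil\frac{3(\log(2|L|^2)+t)}{\lambda\eta}\right\rceil
\]
points one can compute a nonempty bracket of width at most $6\lambda$ and slack $20\eta$. If the points are i.i.d.\ from $p\in\cQ$ and $\dist(p,L)\le\eta$, then the bracket contains $p$ with probability at least $1-e^{-t}$.
\end{lemma}
\begin{proof}
Let $\hat p$ be the empirical distribution. Let $\cA$ consist of the sets $\{(1-\lambda)q>(1+\lambda)q'\}$ for $q,q'\in L$. Say that $q\in L$ \emph{passes} if
\[
|\hat p(A)-q(A)|\le\lambda q(A)+3\eta\qquad\text{for all }A\in\cA.
\]
Let $\nu$ be the first member of $L$ that passes, or the first member of $L$ if none does. With $\rho=(1+\lambda)/(1-\lambda)$, output the bracket with $a=\nu/\rho$, $b=\rho\nu$, and slack $20\eta$. It contains $\nu$, and its width is $4\lambda/(1-\lambda^2)\le6\lambda$.

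Fix $A\in\cA$ and put $u=\lambda p(A)+\eta$. Since $2p(A)+2u/3\le3u/\lambda$, Bernstein's inequality gives
\[
\Pr\{|\hat p(A)-p(A)|>u\}\le2e^{-m'\lambda u/3}\le2e^{-m'\lambda\eta/3}.
\]
With probability at least $1-e^{-t}$, none of these at most $|L|^2$ events occurs. Assume this, and let $q^*\in L$ be within $\eta$ of $p$. Then
\[
|\hat p(A)-q^*(A)|\le\lambda p(A)+2\eta\le\lambda q^*(A)+3\eta\qquad\text{for all }A\in\cA.
\]
So $q^*$ passes, and hence so does $\nu$.

If $q$ and $q'$ both pass, then $(1-\lambda)q(A)-(1+\lambda)q'(A)\le6\eta$ for all $A\in\cA$. Choosing the set defined by this pair gives
\[
\|((1-\lambda)q-(1+\lambda)q')_+\|_1\le6\eta.
\]
Applied to $(q^*,\nu)$ and to $(\nu,q^*)$, this yields $\|(q^*-b)_+\|_1\le12\eta$ and $\|(a-q^*)_+\|_1\le6\eta$. As $\|p-q^*\|_1\le2\eta$, the bracket contains $p$.
\end{proof}

\subsection{Alternating the two steps}

\begin{proposition}\label{prop:narrow}
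Let $2\le\kappa\le\alpha^{-1/2}$ and $\eta=\alpha/20$. From $O(D/(\kappa\alpha^2))$ samples of $p\in\cQ$ one can compute a bracket of slack $\eta$ and width at most $6\kappa^2\eta$ that contains $p$ with probability at least $1-\beta/2$.
\end{proposition}
\begin{proof}
For $i\ge0$, set
\[
\eta_i=80^{-i}\eta,\qquad\lambda_i=80^{2i}\kappa^2\eta.
\]
Since $\lambda_0\le\frac1{20}$, there is a largest $I\ge0$ with $\lambda_I\le\frac12$. The inequalities $\lambda_I\le\frac12$ and $\lambda_{I+1}>\frac12$ give, respectively,
\begin{equation}\label{eq:start}
\frac1{\eta_{I+1}}\le\frac{80}{\kappa\eta^{3/2}}\qquad\text{and}\qquad\frac1{\eta_{I+1}}\le2\kappa^2\,80^{3(I+1)}.
\end{equation}
We construct lists $L_{I+1},L_I,\dots,L_0\subseteq\cQ$, in this order. They always satisfy
\begin{equation}\label{eq:size}
\log|L_i|=O\big(D(i+\log\kappa)^2\big).
\end{equation}
Unless some step fails, they also satisfy $\dist(p,L_i)\le4\eta_i$.

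\paragraph{The first list.} Obtain $L_{I+1}$ from Theorem~\ref{thm:compress}, with error $\eta_{I+1}$ and $t=D+1$. By the first bound in~\eqref{eq:start}, this takes $O(D/(\kappa\alpha^{3/2}))$ samples. By the second, \eqref{eq:size} holds.

\paragraph{Step $i$, for $i=I,\dots,0$.} Apply Lemma~\ref{lem:bracket} to $L_{i+1}$ and a fresh sample, with accuracy $4\eta_{i+1}=\eta_i/20$, with $\lambda=\lambda_i$, and with $t=D+i+1$. This gives a bracket $B_i$ of slack $\eta_i$ and width at most $6\lambda_i$. Let $L_i$ be its cover from Lemma~\ref{lem:halve}(2). If $p\in B_i$, then $\dist(p,L_i)\le4\eta_i$.

Since $\lambda_i/\eta_i=\kappa^280^{3i}$, the list $L_i$ satisfies~\eqref{eq:size}. This bound does not involve $|L_{i+1}|$, so the hidden constant does not grow from step to step.

\paragraph{Accounting.} We have $\lambda_i\eta_i=80^i\kappa^2\eta^2\le1$ for $i\le I$. So the steps together use
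\[
O\left(\sum_{i\ge0}\frac{D(i+1+\log\kappa)^2}{80^i\kappa^2\eta^2}\right)=O\left(\frac{D\log^2\kappa}{\kappa^2\alpha^2}\right)=O\left(\frac D{\kappa\alpha^2}\right)
\]
samples. The total failure probability is at most $e^{-D-1}(1+\sum_{i\ge0}e^{-i})\le e^{-D}\le\beta/2$. We output $B_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Lemma~\ref{lem:descent}, it suffices to construct sets $R_j(q)$ from $O(D/(\kappa\alpha^2))$ public samples, so that~\eqref{eq:Lambda} holds with $\Lambda=O(D+d\log\kappa)$ and $\Pr(F)\le\beta/2$.

\paragraph{Case 1: $\kappa>\alpha^{-1/2}$.} Reserve a separate public block for each round $j$. Use it to define $R_j(q)$ by Lemma~\ref{lem:refine}, with parameters $r_j$ and $t_j$. The blocks have total size $O(D/\alpha)$, which is $O(D/(\kappa\alpha^2))$ because $\kappa\le1/\alpha$. We have
\[
\log|R_j(q)|\le\log(4t_j)+6T\log(2/\alpha).
\]
As $\log(1/\alpha)<2\log\kappa$, this gives the required $\Lambda$. Since $q_j$ is independent of the $j$th public block, $\Pr(F)\le\sum_{j<J}e^{-t_j}\le\beta/2$.

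\paragraph{Case 2: $\kappa\le\alpha^{-1/2}$.} Compute the bracket $B$ of Proposition~\ref{prop:narrow}, with slack $\eta=\alpha/20$. The set $\{q'\in B:\tv(q,q')\le r_j\}$ has diameter at most $2r_j$. Apply Lemma~\ref{lem:halve}(1) at the scales $2r_j$, $r_j$, $r_j/2$, and $r_j/4$, all of which exceed $\alpha/4=5\eta$. This splits the set into at most $(2+6\kappa^2)^{32T}$ parts of diameter at most $r_j/8$.

Let $R_j(q)$ contain one member of each part, or just $q$ if the set is empty. Then $\Lambda=O(d\log\kappa)$ suffices. The event $F$ can occur only if $p\notin B$, which has probability at most $\beta/2$.
\end{proof}

\end{document}
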